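# Asynchronous two-stage methods with inner conjugate gradient iterations

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the asynchronous block two-stage method whose inner iteration is the conjugate gradient method, in exact arithmetic. The matrices are diagonally scaled symmetric M-matrices whose Jacobi spectral radius is at most $\mu<1$, that of the diagonal blocks being at most $\beta<\mu$. Convergence for all these matrices, all asynchronous schedules and all numbers of inner steps holds if and only if $\mu+2\beta\le1$. The threshold is the same when the inner iteration is stopped at a fixed relative residual tolerance, however small. A number of inner steps independent of the order $n$ suffices if and only if $\beta<1/3$. For $\beta>1/3$, the number needed in the worst case is of order $\log n$. The lower bounds use messages that arrive out of order. For ordered messages, a tolerance independent of $n$ is shown to suffice.

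*Mathematics Subject Classification:* 65F10, 65Y05

## 1. Introduction and preliminaries

We are concerned with a linear system $Ax=b$ of order $n$, partitioned into $q\times q$ blocks, and with a splitting $A=M-N$ in which $M=\operatorname{diag}(M_i)$ is block diagonal. At its $k$-th step, a block two-stage method updates the block-component $x^{(i)}$ by applying $s(i,k)$ steps of an inner iteration to

$$M_iy=c,\qquad c=(Nx+b)^{(i)}. \tag{1}$$

Frommer and Szyld [9] proved that if $A$ is monotone, the outer splitting is regular, and the inner iterations come from weak regular splittings, then the method converges for every choice of $s(i,k)\ge1$. The same hypotheses cover the synchronous and the asynchronous versions. In particular, as noted in [9], one may let an inner stopping criterion decide on $s(i,k)$. The usual criterion, cf. [10], is

$$\|c-M_iy'\|\le\delta\,\|c-M_iy\|,\qquad 0<\delta<1, \tag{2}$$

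where $y$ and $y'$ are the first and the last inner iterate and $\|\cdot\|$ is the Euclidean norm.

Asynchronous two-stage codes often use a Krylov method for (1); see e.g. [2], [13]. We therefore ask how much of this freedom in the choice of $s(i,k)$ survives when the inner iteration is accelerated by conjugate gradients (CG). We answer the question for the following class.

**Definition 1.1.** Let $0<\beta<\mu<1$. The class $\mathcal S(\beta,\mu)$ consists of the partitioned matrices $A=I-G-N$ in which $G$ and $N$ are symmetric and entrywise nonnegative, $G=\operatorname{diag}(G_i)$ is block diagonal, $N$ has zero diagonal blocks, and

$$\rho(G)\le\beta,\qquad \rho(G+N)\le\mu .$$

We put $M=I-G$ and $\kappa=(1+\beta)/(1-\beta)$.

Every partitioned symmetric M-matrix belongs to such a class once it is scaled symmetrically to unit diagonal. CG on the scaled blocks is then diagonally preconditioned CG, and $\kappa$ bounds their condition numbers. The splittings $A=M-N$ and $M_i=I-G_i$ are regular, so without acceleration the theorems of [9] apply for all $\beta$ and $\mu$.

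In Sect. 2 we check that acceleration does no harm to the synchronous method. Sections 3 and 4 treat the outer asynchronous model of [9] and lead to our main result, Theorem 4.6. It concerns convergence for all matrices in $\mathcal S(\beta,\mu)$ and all schedules of that model.

- Arbitrary $s(i,k)\ge1$ are admissible exactly when $\mu+2\beta\le1$. Stopping CG by (2) gives the same threshold for every $\delta$.
- Some minimum number of inner steps, independent of $n$, is sufficient exactly when $\beta<1/3$, i.e. when $\kappa<2$.
- For $\kappa>2$ the required number is of order $\ln n$. Our lower and upper constants are both asymptotic to $\sqrt\kappa/4$ for large $\kappa$.

The divergent examples behind these statements have bounded delays, but a processor may receive an older value after a newer one, as [9] permits. In Sect. 5 we exclude this. Then every $\delta<(1-\mu)/(1+\mu)$ gives convergence, although arbitrary $s(i,k)\ge1$ may still fail.

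Two-stage methods for positive definite matrices were analyzed in [3], [4], with inner iterations given by splittings. The asynchronous theories in [7], [8], [9] admit nonlinear updates if these contract in a maximum norm, but they do not tell us when CG updates do. The closest result is that of Chow, Frommer and Szyld [6] on asynchronous Richardson iterations with parameters chosen in advance. We know of no earlier necessary and sufficient condition for an asynchronous method with an inner Krylov iteration.

We now collect some preliminaries. Inequalities and absolute values of vectors and matrices are entrywise, and $\mathbf 1$ is the vector of ones. We write $\|x\|_C^2=x^{\mathrm T}Cx$. The Chebyshev polynomials of the first and second kind are $T_s$ and $U_s$.

**Lemma 1.2.** *Let $A\in\mathcal S(\beta,\mu)$ and $H=M^{-1}N$. Then $H\ge O$, and there is $v>0$ with $(G+N)v\le\mu v$ and $Hv\le\mu v$. Moreover, $\|H\|_M=\rho(H)\le\mu$.*

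*Proof.* Up to a permutation, the symmetric matrix $G+N$ is a direct sum of irreducible matrices. Assemble $v$ from their Perron vectors. Then $Nv\le\mu v-Gv\le\mu Mv$, and $M^{-1}=\sum_jG^j\ge O$. Finally, $H$ is self-adjoint in the $M$-inner product. □

By $\mathrm{CG}_s(C;y,c)$ we denote the result of $s$ steps of CG for $Cz=c$, started at $y$ and ended early if the solution is reached. Multiplying $y$ and $c$ by a real number multiplies the result by that number. The following facts are standard; see e.g. [12].

**Lemma 1.3.** *Let $C$ be symmetric with spectrum in $[1-\beta,1+\beta]$. Put $z=C^{-1}c$, $g=c-Cy$, $y'=\mathrm{CG}_s(C;y,c)$ and $\mathcal K=\operatorname{span}\{g,Cg,\dots,C^{s-1}g\}$, and let $g\ne0$.*

*(a) $y'$ is the unique vector in $y+\mathcal K$ whose residual is orthogonal to $\mathcal K$. We have $y'=z$ if $\dim\mathcal K<s$, or if $g$ is a combination of at most $s$ eigenvectors.*

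*(b) $y'-z=\prod_j(I-C/\theta_j)(y-z)$, where the Ritz values $\theta_j$ are the eigenvalues of the compression of $C$ to $\mathcal K$. They lie in $[1-\beta,1+\beta]$, and the largest satisfies $\theta_{\max}\ge g^{\mathrm T}Cg/\|g\|^2$.*

*(c) $\|y-z\|_C^2-\|y'-z\|_C^2=\|y'-y\|_C^2\ge\|g\|^4/g^{\mathrm T}Cg$.*

*(d) $\|y'-z\|_C\le\|y-z\|_C/T_s(1/\beta)$. Hence the Euclidean norms of the error and of the residual are each multiplied by at most $\sqrt\kappa/T_s(1/\beta)$.*

## 2. Block two-stage methods with inner conjugate gradients

Given numbers $s(i,k)\ge1$, define nonlinear operators $S(k)$ on $\mathbb R^n$ by

$$S^{(i)}(k)x=\mathrm{CG}_{s(i,k)}\bigl(M_i;\,x^{(i)},\,(Nx+b)^{(i)}\bigr),\qquad i=1,\dots,q .$$

They have the common fixed point $x_*=A^{-1}b$. The synchronous method is $x_k=S(k)x_{k-1}$. The errors $x_k-x_*$ obey the same recurrence with $b=0$, and this is also true of the asynchronous methods below. We therefore take $b=x_*=0$ in all proofs and examples.

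**Theorem 2.1.** *For $A\in\mathcal S(\beta,\mu)$, the synchronous method converges to $x_*$ for every $x_0$ and all $s(i,k)\ge1$.*

*Proof.* Let $g=-Ax_{k-1}$ and $\Delta=x_k-x_{k-1}$. Summing Lemma 1.3 (a) and (c) over the blocks gives $\Delta^{\mathrm T}g=\|\Delta\|_M^2\ge\|g\|^2/(1+\beta)$. By Lemma 1.2,

$$\|x_{k-1}\|_A^2-\|x_k\|_A^2=\Delta^{\mathrm T}(M+N)\Delta\ge(1-\mu)\|\Delta\|_M^2\ge\frac{(1-\mu)^2}{1+\beta}\,\|x_{k-1}\|_A^2 .\qquad\square$$

This is the usual energy argument. With exact block solves, the asynchronous method converges as well, because $Hv\le\mu v$. Thus the failures in Sect. 4 need both asynchrony and truncated CG.

## 3. Convergence of outer asynchronous methods

As in [9], $J_k$ is the set of blocks updated at step $k$, and $r(\ell,k)$ is the index of the iterate from which block $\ell$ is read. These data form a *schedule* if, for all $i$ and $\ell$,

$$0\le r(\ell,k)<k,\qquad \lim_{k\to\infty}r(\ell,k)=\infty,\qquad \{k\mid i\in J_k\}\ \text{is infinite}. \tag{3}$$

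**Algorithm 3.1.** (Outer Asynchronous Two-stage with Inner CG) Given $x_0$ and a schedule, for $k=1,2,\dots$ set

$$x_k^{(i)}=\begin{cases}x_{k-1}^{(i)}&\text{if } i\notin J_k,\\[2pt] S^{(i)}(k)\bigl(x^{(1)}_{r(1,k)},\dots,x^{(q)}_{r(q,k)}\bigr)&\text{if } i\in J_k.\end{cases}$$

We use the following special case of [9, Theorem 3.2], which goes back to El Tarazi [8] and does not require linearity.

**Lemma 3.2.** *Let $v>0$ and $\alpha<1$, and write $\|x\|_v=\max_j|x_j|/v_j$. If $\|S(k)x-x_*\|_v\le\alpha\|x-x_*\|_v$ for all $x$ and $k$, then Algorithm 3.1 converges to $x_*$ for every $x_0$ and every schedule.*

**Theorem 3.3.** *Let $A\in\mathcal S(\beta,\mu)$ be of order $n$, let $s(i,k)\ge s\ge1$ for all $i,k$, and put $\sigma=2\beta/(1-\beta)$. Algorithm 3.1 converges to $x_*$ for every $x_0$ and every schedule under each of the following conditions:*

*(a) $\mu+2\beta\le1$;*

*(b) $\beta<1/3$ and $\sigma^s/(1-\sigma)<(1-\mu)/(1+\mu)$;*

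*(c) $T_s(1/\beta)>2\kappa\sqrt n/(1-\mu)$.*

*Proof.* By homogeneity and Lemma 3.2, it suffices to find $v>0$ and $\alpha<1$ such that $|x|\le v$ implies $|S(k)x|\le\alpha v$ for all $k$. Fix $i$ and $k$, and write

$$y=x^{(i)},\qquad c=(Nx)^{(i)},\qquad z=(Hx)^{(i)},\qquad y'=S^{(i)}(k)x .$$

(a) Take $v$ from Lemma 1.2 and let $|x|\le v$. Then $|z|\le\mu v^{(i)}$ and $|y-z|\le2v^{(i)}$. By equivalence of norms there is $\varepsilon\in(0,1)$, independent of $x$, $i$ and $k$, such that

$$\|y'-z\|_{M_i}^2\le\varepsilon\|y-z\|_{M_i}^2 \tag{4}$$

implies $|y'|\le\frac12(1+\mu)v^{(i)}$.

Suppose that (4) fails. Then $g=c-M_iy\ne0$, and Lemma 1.3 (b), (c) give

$$(1-\varepsilon)\|y-z\|_{M_i}^2>\frac{\|g\|^2}{\theta_{\max}}\ge\frac{1-\beta}{\theta_{\max}}\,\|y-z\|_{M_i}^2 . \tag{5}$$

By Lemma 1.3 (b), $y'$ results from $y$ by the Richardson steps

$$u\mapsto(1-\theta_j^{-1})u+\theta_j^{-1}(G_iu+c),$$

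taken in any order. If $|u|\le v^{(i)}$, then $|G_iu+c|\le\mu v^{(i)}$. The image of $u$ is therefore bounded in absolute value by $v^{(i)}$ times

$$\max\Bigl\{1-\frac{1-\mu}{\theta_j},\ \frac{1+\mu}{\theta_j}-1\Bigr\}.$$

Since $1+\mu\le2(1-\beta)$, this factor is at most 1. For $\theta_j=\theta_{\max}$ it is at most $\alpha=\max\{\frac12(1+\mu),1-2\varepsilon\}$, by (5) and $\theta_{\max}<2$. Taking that step last, we obtain $|y'|\le\alpha v^{(i)}$.

(b) Every Ritz value satisfies $|I-M_i/\theta_j|\le(\beta I+G_i)/(1-\beta)$. Either $y'=z$, or there are at least $s$ Ritz values. Hence $|S(k)x|\le B|x|$, where

$$B=H+E(I+H),\qquad E=\sum_{j\ge s}\Bigl(\frac{\beta I+G}{1-\beta}\Bigr)^j .$$

The series converges because $\sigma<1$. The matrix $E$ is symmetric and commutes with $M$, so $\|E\|_M\le\sigma^s/(1-\sigma)$. Thus $\rho(B)\le\mu+(1+\mu)\|E\|_M<1$. We may take $v=(I-B)^{-1}\mathbf 1$, for which $Bv=v-\mathbf 1$.

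(c) Take $v=(I-H)^{-1}\mathbf 1$. By Lemma 1.2, $\|v\|\le\sqrt{\kappa n}/(1-\mu)$. If $|x|\le v$, then $|Hx|\le v-\mathbf 1$ and $\|y-z\|\le2\|v\|$. By Lemma 1.3 (d), each entry of $|y'-z|$ is at most

$$\varepsilon=\frac{2\kappa\sqrt n}{(1-\mu)T_s(1/\beta)}<1 .$$

Hence $|S(k)x|\le v-(1-\varepsilon)\mathbf 1$. □

The estimate of a single Richardson step in (a) is that of [6, Theorem 3]. Condition (a) treats the Ritz values as if an opponent could choose them, and condition (c) allows the whole Euclidean error to fall on one entry. Both look pessimistic, but the next section shows that (a) is exact and that the dependence on $n$ in (c) is needed when $\beta>1/3$.

## 4. Divergence of outer asynchronous methods

We say that Algorithm 3.1 *diverges* for $A$ if its iterates are unbounded for some $x_0$ and some schedule with the following two properties. The delays $k-r(\ell,k)$ are bounded, and each block starts from its own current value, i.e. $r(i,k)=k-1$ for $i\in J_k$.

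The construction has two parts. First, large "steering" components in the right-hand side force CG to use a polynomial that amplifies a small "signal" component. Second, a tree adds up many signals, produced at different times, and so supplies the steering components for the next round.

**Definition 4.1.** Let $D=\operatorname{diag}(t_0,\dots,t_s)$ with $1+\beta=t_0>t_1>\dots>t_s\ge1-\beta$. An *$s$-cycle of length $K$* for $D$ is a sequence of right-hand sides $c_m=(\xi_m,f_m)$, $m=1,\dots,K$, with $\xi_m\in\{0,1,-1\}$ and $f_m\in\mathbb R^s$, such that the iteration

$$y_0=0,\qquad y_m=\mathrm{CG}_s(D;y_{m-1},c_m)$$

ends with $y_K=0$. Its *gain* $\Gamma$ is the largest absolute value of the zeroth entry of any $y_m$. Its *cost* is $P=(\sum_m\|f_m\|^2)^{1/2}$.

**Lemma 4.2.** *Let $p$ be a polynomial of degree $s$ with $p(0)=1$ whose values at $t_0,\dots,t_s$ are nonzero and alternate in sign. Put $\lambda=p(t_0)$ and $\Omega(t)=\prod_{j=0}^s(t-t_j)$, and define $h\in\mathbb R^{s+1}$ by*

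$$h_j=\Bigl(\frac{p(t_0)\,\Omega'(t_0)}{p(t_j)\,\Omega'(t_j)}\Bigr)^{1/2},\qquad j=0,\dots,s. \tag{6}$$

*For every $K\ge3$ there is an $s$-cycle of length $K$ with*

$$\Gamma\ge\frac{|1-\lambda|}{1+\beta}\sum_{m=0}^{K-3}|\lambda|^m . \tag{7}$$

*Each of its steps either is exact or multiplies the residual norm by $\|p(D)h\|/\|h\|$. If $K=3$ and $|p(t_j)|\le1$ for $j\ge1$, then $P^2\le5\sum_{j\ge1}h_j^2$.*

*Proof.* The numbers $\Omega'(t_j)$ also alternate in sign, so $h$ is real, and $h_0=1$. For $0\le l<s$,

$$(D^lh)^{\mathrm T}p(D)h=p(t_0)\Omega'(t_0)\sum_{j=0}^s\frac{t_j^l}{\Omega'(t_j)}=0,$$

since the sum is a divided difference of order $s$ of $t^l$. By Lemma 1.3 (a), $s$ steps of CG turn an initial residual $ah$ into $a\,p(D)h$.

Let $\eta_m$ be the zeroth entry of $Dy_m$. For $m\le K-2$ choose

$$\xi_m=(\operatorname{sign}\lambda)^m,\qquad c_m=Dy_{m-1}+(\xi_m-\eta_{m-1})h .$$

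The zeroth entry of $c_m$ is indeed $\xi_m$, and

$$Dy_m=Dy_{m-1}+(\xi_m-\eta_{m-1})(I-p(D))h .$$

Thus $\eta_m=\lambda\eta_{m-1}+(1-\lambda)\xi_m$, and evaluating $\eta_{K-2}$ gives (7).

Let $c_{K-1}$ be $Dy_{K-2}$ with its zeroth entry replaced by 0, and let $c_K=0$. The initial residuals of these two steps involve at most one and at most $s$ eigenvectors, respectively. Both steps are therefore exact, and $y_K=0$. For $K=3$, the entries of $f_1$ and $f_2$ are $\pm h_j$ and $\pm(1-p(t_j))h_j$, which gives the bound on $P$. □

Prescribing a CG or Lanczos polynomial through weights of the form (6) is a classical device; see Greenbaum [11] and Scott [14]. We need two choices of $p$.

**Lemma 4.3.** *(a) If $\beta<1/3$, every number less than $1/(1-3\beta)$ is exceeded by the gain of some 1-cycle.*

*(b) If $\beta>1/3$ and $s\ge1$, or if $\beta=1/3$ and $s$ is odd, there are $s$-cycles of arbitrarily large gain.*

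*(c) For $s=1$ and any given $\delta$, the cycles in (a) and (b) can be chosen so that every step satisfies (2).*

*(d) Let $\beta>1/3$ and $\zeta>(1+\beta)/(3\beta-1)$. There are $s$-cycles of length 3 with $\Gamma\to\infty$ and $P=O(e^{s\operatorname{arcosh}\zeta})$ as $s\to\infty$.*

*Proof.* Give $p$ one zero in each interval $(t_j,t_{j-1})$, and let these zeros and $t_1,\dots,t_s$ all tend to $1-\beta$. Then $\lambda\to(-\sigma)^s$, where $\sigma=2\beta/(1-\beta)$, and the right-hand side of (7) tends to

$$\frac{|1-(-\sigma)^s|}{1+\beta}\sum_{m=0}^{K-3}\sigma^{sm}.$$

As $K\to\infty$, this tends to $1/(1-3\beta)$ in case (a) and to infinity in case (b). For $s=1$ we have $h_1^2=|p(t_0)/p(t_1)|$. Hence $\|p(D)h\|^2/\|h\|^2=|p(t_0)p(t_1)|$, which tends to 0. This proves (c).

For (d), let $\phi$ be the affine map with $\phi(1-\beta)=-1$ and $\phi(1+\beta)=\zeta$. Then

$$1<-\phi(0)=1+\frac{(1+\zeta)(1-\beta)}{2\beta}<\zeta,$$

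where the last inequality is the hypothesis on $\zeta$. Take $p(t)=T_s(\phi(t))/T_s(\phi(0))$, and define $t_j$ by $\phi(t_j)=\zeta_j=\cos(j\pi/s)$ for $j=1,\dots,s$. The values $p(t_0),\dots,p(t_s)$ alternate in sign, $|p(t_j)|\le1$ for $j\ge1$, and $|\lambda|\to\infty$. By (7) with $K=3$, $\Gamma\to\infty$.

The $\zeta_j$ are the zeros of $W(t)=(t+1)U_{s-1}(t)$. We have $|W'(\zeta_j)|=s/(1-\zeta_j)$ for $j<s$, and $|W'(-1)|=s$. All these values are at least $s/2$, so

$$\sum_{j=1}^sh_j^2=\sum_{j=1}^s\frac{T_s(\zeta)W(\zeta)}{(\zeta-\zeta_j)|W'(\zeta_j)|}\le\frac{2T_s(\zeta)W(\zeta)}{\zeta-1}=O(e^{2s\operatorname{arcosh}\zeta}).\qquad\square$$

We now embed a cycle in an M-matrix. The cost of the cycle affects only the order of the matrix. It has no effect on the bounds for the spectral radii or on the number of blocks.

**Proposition 4.4.** *Let an $s$-cycle of length $K$, gain $\Gamma$ and cost $P$ be given. Let $\nu,\omega,\varepsilon>0$ and an even integer $d$ satisfy*

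$$\nu\Gamma>1,\qquad \omega\sqrt d>2,\qquad \max\{\beta+\nu,\omega\}+4\varepsilon\le\mu .$$

*Choose integers $L_0\ge1$ and $L\ge2$, with $L$ not divisible by 3, such that*

$$d^{L_0}\ge2K,\qquad \Lambda:=(\omega\sqrt d/2)^L\ge\nu P/\varepsilon^2 .$$

*Then Algorithm 3.1 with $s(i,k)\equiv s$ diverges for a matrix $A\in\mathcal S(\beta,\mu)$ with unit diagonal and*

$$q=3d+2,\qquad n\le4s+4d^{L_0+L},\qquad \|N\|\le\max\{\nu,\omega\}+4\varepsilon .$$

*Every update in the divergent iteration is either exact or a scaled copy of a step of the cycle.*

*Proof. The blocks.* Take the complete $d$-ary tree with levels $0,\dots,L_0+L$, and assign one unknown to each node. Number the children of each node $1,\dots,d$, and give the root the number 1. Siblings numbered $2l-1$ and $2l$ are called *twins*. Two nodes belong to the same block if they have the same number and their levels agree modulo 3. This gives $3d$ *tree blocks*. For these we take $M_i=I$, so that an update simply returns its right-hand side. Note that a node and its neighbors in the tree lie in pairwise different blocks.

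There are two further blocks, called *active*, with the same diagonal block $C$. The matrix

$$\begin{bmatrix}1&-|1-t|\\-|1-t|&1\end{bmatrix}$$

has the eigenvalue $t$, with eigenvector $(1,1)^{\mathrm T}$ if $t\le1$ and $(1,-1)^{\mathrm T}$ if $t>1$. Let $C$ be the direct sum of these matrices for $t=t_1,\dots,t_s$, and of one copy with $t=t_0$ for each pair of twin leaves. The unknowns of the latter copies are the *signal* unknowns.

Pad the indicated eigenvectors with zeros. Let those for $t_1,\dots,t_s$ be the columns of a matrix $Q$, and let $w_j$ be the one belonging to the $j$-th pair of twin leaves. These vectors are orthogonal and have length $\sqrt2$. Hence, for each $j$, the map $(\xi,f)\mapsto\xi w_j+Qf$ carries CG for $D$ into CG for $C$.

*The coupling.* The symmetric matrix $N$ has four kinds of nonzero entries.

1. Corresponding signal unknowns of the two active blocks are coupled with weight $\nu$.
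2. Each edge of the tree has weight $\omega/(2\sqrt d)$.
3. In each active block, the first and second unknowns in the support of $w_j$ are coupled with weight $\varepsilon$ to the first and second leaf, respectively, of the $j$-th pair.
4. Select $K$ pairs of twins on level $L_0$. The two nodes of the $m$-th pair are coupled to each active block by the columns $\frac{\nu}{\varepsilon\Lambda}(Qf_m)_+$ and $\frac{\nu}{\varepsilon\Lambda}(Qf_m)_-$, respectively. Here $u_\pm=\max\{\pm u,0\}$.

Call the corresponding symmetric matrices $N_1,\dots,N_4$. Clearly $\|G\|=\beta$, $\|N_1\|=\nu$ and $\|N_3\|=\sqrt2\,\varepsilon$. We can write $N_2=Z+Z^{\mathrm T}$, where each row of $Z$ holds the edges from one node to its children. These rows are orthogonal and have length at most $\omega/2$, so $\|N_2\|\le\omega$. Bounding the off-diagonal part of $N_4$ by its Frobenius norm gives $\|N_4\|\le2\nu P/(\varepsilon\Lambda)\le2\varepsilon$.

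The matrices $G+N_1$ and $N_2$ act on disjoint sets of unknowns. It follows that $\|G+N\|\le\mu$ and that $\|N\|$ obeys the stated bound. The active blocks contain $4s+2d^{L_0+L}$ unknowns together, and the tree contains at most $2d^{L_0+L}$.

*One round.* We update one block per step, starting from its current value. From each other block we may read any value it has taken before. We read the value zero unless another is specified.

Say that a node *shows* $a$ when its block has the entry $a$ at that node and zeros elsewhere. Say that an active block *shows* $aw_j$ when its value lies in $aw_j+\operatorname{range}Q$. Suppose that, for some $a>0$:

$(*)$ all blocks are now zero, and each active block has earlier shown both $aw_j$ and $-aw_j$, for every $j$.

Carry out the following updates, always for both signs.

(i) For each leaf, let its block read a value of the first active block that shows $\pm aw_j$, where $j$ is the pair containing the leaf. The block contains neither the twin of the leaf nor a node of level $L_0$, since $3\nmid L$. Hence the leaf shows both $\varepsilon a$ and $-\varepsilon a$.

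(ii) Go up the tree to level $L_0$, one node at a time. If the children of a node have shown $\pm a'$, let the block of the node read these $d$ values, all with the same sign. They come from $d$ different blocks, and no other neighbor of a child lies in the reading block. So the node shows $\pm(\omega\sqrt d/2)a'$. In the end, each node of level $L_0$ has shown $\pm\varepsilon\Lambda a$.

(iii) For each active block and each $j$, perform $K$ consecutive updates. In the $m$-th update, read the values in which the two nodes of the $m$-th selected pair show $\pm\varepsilon\Lambda a$ and $\mp\varepsilon\Lambda a$. From the other active block, read a value showing $\pm\xi_maw_j$, or zero if $\xi_m=0$. The right-hand side is then

$$\pm\nu a\,(\xi_mw_j+Qf_m).$$

Thus the block runs through the cycle, scaled by $\pm\nu a$, and returns to zero. In the two runs it shows both $\nu\Gamma aw_j$ and $-\nu\Gamma aw_j$.

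(iv) Update every tree block with right-hand side zero.

Now $(*)$ holds with $\nu\Gamma a$ in place of $a$. All rounds have the same length, update every block, and need only values from the current and the preceding round. So (3) holds, the delays are bounded, and the iterates are unbounded because $\nu\Gamma>1$.

*The start.* It remains to reach $(*)$ from an initial vector. Let $x_0$ have the entries $1$ and $-1$ at the first two children of the root, and zeros elsewhere. The vector $Nx_0$ vanishes on the blocks of these two nodes, so updating them from $x_0$ makes them zero. Every block has now taken the value zero.

By reading one or the other of the two nonzero initial values, the root shows $\pm\omega/(2\sqrt d)$. Go down the tree, letting the block of each node read the values shown by its parent. Eventually all leaves have shown $\pm a'$, for a common $a'>0$.

An active block that reads opposite values from the $j$-th pair of leaves has the right-hand side $\pm\varepsilon a'w_j$. This is an eigenvector of $C$, so the block takes the value $\pm\varepsilon a'w_j/(1+\beta)$. One more update, with right-hand side zero, returns it to zero. We do this for both active blocks, all $j$ and both signs, and then apply (iv). This gives $(*)$. □

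Keeping old iterates of both signs in reserve is the idea behind the necessity part of the Chazan–Miranker theorem; see [5] and [1, Chap. 6]. In the present setting it cannot produce divergence by itself, since $H\ge O$ and $\rho(H)<1$.

**Theorem 4.5.** *(a) If $\mu+2\beta>1$, then Algorithm 3.1 with $s(i,k)\equiv1$ diverges for some $A\in\mathcal S(\beta,\mu)$ with unit diagonal and 110 blocks. For any given $\delta$, the example can be chosen so that every update satisfies (2).*

*(b) If $\beta>1/3$ and $s\ge1$, or if $\beta=1/3$ and $s$ is odd, then Algorithm 3.1 with $s(i,k)\equiv s$ diverges for some $A\in\mathcal S(\beta,\mu)$ with unit diagonal and 110 blocks. For any $\gamma>0$ there is also such an example with $\rho(M^{-1}N)\le\gamma$, in which the number of blocks depends only on $\beta$ and $\gamma$.*

*Proof.* In both cases $\mu>1/3$, so we can take $d=36$ and $1/3<\omega<\mu$. Choose $\nu$ with $\max\{0,1-3\beta\}<\nu<\mu-\beta$, and then a sufficiently small $\varepsilon$. Lemma 4.3 provides a cycle with $\nu\Gamma>1$, and Proposition 4.4 applies. The statement about (2) follows from Lemma 4.3 (c).

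For the last assertion, take $\omega=\min\{\beta,(1-\beta)\gamma/2\}$ and the least even $d>4/\omega^2$. Since the gain is unbounded, $\nu$ and $\varepsilon$ can be taken as small as we wish. Then $\rho(M^{-1}N)\le\|N\|/(1-\beta)\le\gamma$. □

Fix $\beta$ and $\mu$. Let $s_*(n)$ be the least $s$ such that Algorithm 3.1 converges for every $A\in\mathcal S(\beta,\mu)$ of order at most $n$, every $b$ and $x_0$, every schedule, and all $s(i,k)\ge s$. For $t>1$ put

$$\psi(t)=\Bigl(2\ln\frac{\sqrt t+1}{\sqrt t-1}\Bigr)^{-1}=\Bigl(2\operatorname{arcosh}\frac{t+1}{t-1}\Bigr)^{-1}.$$

**Theorem 4.6.** *Let $0<\beta<\mu<1$ and $0<\delta<1$.*

*(a) The following statements are equivalent:*

- *$\mu+2\beta\le1$;*
- *$s_*(n)=1$ for all $n$;*
- *Algorithm 3.1, with CG stopped at the first iterate satisfying (2), converges for every $A\in\mathcal S(\beta,\mu)$, every $b$ and $x_0$, and every schedule.*

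*(b) The sequence $s_*(n)$ is bounded if and only if $\beta<1/3$.*

*(c) If $\beta>1/3$, then*

$$\psi(\kappa-1)\le\liminf_{n\to\infty}\frac{s_*(n)}{\ln n}\le\limsup_{n\to\infty}\frac{s_*(n)}{\ln n}\le\psi(\kappa).$$

*Proof.* (a) Since $\delta<1$, criterion (2) forces at least one CG step, unless the residual is zero and the update changes nothing. So the first statement implies the other two by Theorem 3.3 (a). If the first statement fails, the iteration of Theorem 4.5 (a) refutes the other two.

(b) Combine Theorem 3.3 (b) with Theorem 4.5 (b).

(c) The upper bound follows from Theorem 3.3 (c), because $1/\beta=(\kappa+1)/(\kappa-1)$.

For the lower bound, fix an even $d\ge36$ and $\zeta>(1+\beta)/(3\beta-1)=\kappa/(\kappa-2)$. Put $\omega=\beta$, $\nu=(\mu-\beta)/2$, $\varepsilon=\nu/4$ and $L_0=1$. For all large $s$, Proposition 4.4 applies to the cycle of Lemma 4.3 (d), with

$$L\le\frac{s\operatorname{arcosh}\zeta}{\ln(\beta\sqrt d/2)}+O(1).$$

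The order $n_s$ of the resulting matrix satisfies

$$\ln n_s\le\tau s+O(1),\qquad \tau=\frac{\ln d}{\ln(\beta\sqrt d/2)}\operatorname{arcosh}\zeta .$$

Since $s_*(n)>s$ for $n\ge n_s$, the lower limit in (c) is at least $1/\tau$. Now let $d\to\infty$ and $\zeta\to\kappa/(\kappa-2)$. □

Both constants in (c) are asymptotic to $\sqrt\kappa/4$ as $\kappa\to\infty$. We have not determined the exact constant for fixed $\kappa$, nor the rate at which $s_*(n)$ grows when $\beta=1/3$.

## 5. Ordered asynchronous two-stage methods

Call a schedule *ordered* if $r(i,k)=k-1$ for $i\in J_k$ and if, for all $i$ and $\ell$, the index $r(\ell,k)$ is nondecreasing on $\{k\mid i\in J_k\}$. When each block is assigned to one processor, this can be enforced by discarding messages that have been overtaken. In contrast to Theorem 4.6 (a), criterion (2) is then reliable. The next result needs neither symmetry nor a particular inner method.

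**Theorem 5.1.** *Let $A=M-N$ with $M=\operatorname{diag}(M_i)$ nonsingular. Assume that $B=|N|\,|M^{-1}|$ satisfies $\rho(B)<1$, and put $\chi=\|(I-B)^{-1}B\|$. Replace CG in Algorithm 3.1 by any procedure whose results satisfy (2), where*

$$\delta\,(1+2\chi)<1 . \tag{8}$$

*Then the iterates converge to $x_*$ for every $x_0$ and every ordered schedule.*

*Proof.* The matrix $A$ is nonsingular because $\rho(NM^{-1})\le\rho(B)<1$. We use the quadratic variation of Wiener [15]. For a finite real sequence $a=(a_m)$ let

$$V(a)=\max_{m_0<m_1<\cdots}\Bigl(\sum_l(a_{m_{l+1}}-a_{m_l})^2\Bigr)^{1/2}.$$

For a sequence of vectors, $V(a)$ is the vector obtained by applying this to each entry separately. The map $V$ is subadditive and satisfies $V(Ca)\le|C|V(a)$ for any matrix $C$. It does not increase when terms are omitted or repeated. Moreover,

$$\sum_m\|a_m-a_{m-1}\|^2\le\|V(a)\|^2\le4\sum_m\|a_m\|^2 . \tag{9}$$

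Fix $K$, and put $w=V(x_0,\dots,x_K)$ and $z=|N|w$. Let $y_{i,m}$ and $c_{i,m}$ be the result and the right-hand side of the $m$-th update of block $i$, up to step $K$. Put $y_{i,0}=x_0^{(i)}$ and $c_{i,0}=(Nx_0)^{(i)}$, and define

$$g_{i,m}=c_{i,m}-M_iy_{i,m},\qquad u^{(i)}=V\bigl((g_{i,m})_m\bigr),\qquad R^2=\sum_i\sum_{m\ge0}\|g_{i,m}\|^2 .$$

Because the schedule is ordered, $V((c_{i,m})_m)\le z^{(i)}$. From $y_{i,m}=M_i^{-1}(c_{i,m}-g_{i,m})$ we obtain

$$w\le|M^{-1}|(z+u). \tag{10}$$

Hence $z\le B(z+u)$, and so $0\le z\le(I-B)^{-1}Bu$. By (9), $\|u\|\le2R$, and therefore $\|z\|\le2\chi R$.

For $m\ge1$, criterion (2) reads $\|g_{i,m}\|\le\delta\|c_{i,m}-c_{i,m-1}+g_{i,m-1}\|$. Summing squares over $i$ and $m$, and using the triangle inequality and (9), we find

$$R\le\|Ax_0\|+\delta(\|z\|+R)\le\|Ax_0\|+\delta(1+2\chi)R .$$

By (8) and (10), both $R$ and $w$ are bounded independently of $K$. A sequence of bounded quadratic variation is a Cauchy sequence, so $x_k$ has a limit $\bar x$. Also $g_{i,m}\to0$ as $m\to\infty$. With (3) this gives $N\bar x-M\bar x=0$, i.e. $\bar x=0$. □

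The hypothesis $\rho(B)<1$ holds for both kinds of outer splittings considered in [9], namely regular splittings of monotone matrices and H-splittings; see [9, Lemmas 1.2 and 1.4]. For $A\in\mathcal S(\beta,\mu)$ we have $\chi=\|NA^{-1}\|\le\mu/(1-\mu)$. Together with Lemma 1.3 (d), this gives the following.

**Corollary 5.2.** *Let $A\in\mathcal S(\beta,\mu)$. For ordered schedules, Algorithm 3.1 converges if all updates satisfy (2) with some $\delta<(1-\mu)/(1+\mu)$. In particular, it converges if $s(i,k)\ge s$, where $T_s(1/\beta)>\sqrt\kappa\,(1+\mu)/(1-\mu)$.*

For general inner methods, (8) cannot be weakened, even in the synchronous case. Take two scalar blocks with $M=I$ and $N_{12}=N_{21}=\mu$, and let $\delta=(1-\mu)/(1+\mu)$. Then $\delta(1+2\chi)=1$. The inner step $y'=y+(1+\delta)(c-y)$ satisfies (2), and the synchronous iteration maps $(1,-1)^{\mathrm T}$ to its negative.

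Ordering alone does not restore convergence for arbitrary $s(i,k)\ge1$.

**Example 5.3.** Let $\gamma=21/22$, and consider the symmetric M-matrix of order 4 with

$$M_1=\operatorname{diag}(\tfrac14,1),\qquad M_2=\operatorname{diag}(1,\tfrac14),\qquad N_{12}=N_{21}=\tfrac\gamma2I .$$

We record the value of block $i$ as $M_i^{1/2}x^{(i)}$. In these coordinates, a block that reads $u$ and takes two CG steps returns $\gamma u$. If block 1 takes one step from $y$, it returns $y+\Pi(\gamma u-y)$, where

$$\Pi(e)=\frac{e^{\mathrm T}M_1e}{\|M_1e\|^2}\,M_1e .$$

For $z=(\sqrt2,1)^{\mathrm T}$ we have $\Pi(z)=\frac13(\sqrt2,4)^{\mathrm T}$ and $\Pi(\Pi(z))=\frac{11}{129}(\sqrt2,16)^{\mathrm T}$. Put

$$z_1=z-(1+\gamma)\Pi(z),\qquad z_2=z-(1+\gamma)\Pi(\Pi(z))=\tfrac{5\sqrt2}{6}\,(1,-\sqrt2)^{\mathrm T}.$$

Suppose that block 2 has taken the value $z$ and later the value $-\gamma z$, and that block 1 has read nothing more recent than $z$. This situation arises from the initial values $-z$ and $z$ after one exact update of block 2. Let block 1 perform the eight updates below. After each of the first four, block 2 reads the result and performs an exact update.

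| Update | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Value read | $z$ | $-\gamma z$ | $-\gamma z$ | $\gamma^2z$ | $\gamma^2z$ | $\gamma^2z_1$ | $-\gamma^3z$ | $-\gamma^3z_1$ |
| CG steps | 2 | 1 | 2 | 1 | 2 | 1 | 2 | 1 |
| Result | $\gamma z$ | $\gamma z_1$ | $-\gamma^2z$ | $-\gamma^2z_1$ | $\gamma^3z$ | $\gamma^3z_2$ | $-\gamma^4z$ | $-\gamma^4z_2$ |

The values are read in the order in which they were produced. Block 1 has now taken the value $z'=\gamma^3z_2$ and later the value $-\gamma z'$, and block 2 has read nothing as recent.

The iteration is invariant under a change of sign of one coordinate in both blocks. It is also invariant under the simultaneous exchange of the two blocks and of the two coordinates. Up to these symmetries, we have regained the initial situation, multiplied by $\frac{5\sqrt2}{6}(21/22)^3>1.02$. Repeating the process gives unbounded iterates under an ordered schedule with bounded delays.
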